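# Error Bounds for Dropping Data in OLS and Just-Identified IV: Is the Triangle Inequality Enough?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the main theorem of Broderick, Giordano, and Meager (2020). The theorem concerns least squares and just-identified instrumental variables regression. It bounds the effect of dropping a set of observations, and the error of the linear approximation to that effect. It assumes that the full-sample problem is nonsingular and that a computable measure $\rho$ of the dropped set's size is at most $1/3$. We rewrite the estimating equation to say that the approximation error is a matrix of norm at most $\rho$ applied to the actual change in the estimate. Both bounds then follow from the triangle inequality, with the error bound improved by a factor of $4/9$. The proof uses no Taylor remainder, no matrix series, and no formula or bound for the inverse of the retained-sample matrix.

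## 1 Introduction

An analyst who asks whether a finding depends on a few observations cannot refit the model for every subset that might be removed. Broderick et al. (2020), henceforth BGM, therefore linearize the estimator in the data weights and search for influential subsets using the linearization. Their Theorem 1 guarantees its accuracy for ordinary least squares (OLS) and just-identified instrumental variables (IV) regression, provided the dropped regressors and instruments are not too large. In this paper we prove that theorem, with its original hypotheses and constants, from one identity and the triangle inequality.

It is natural to compare the approximation error with the *predicted* change in the estimate, since that is what the analyst has computed. But the two are related through the inverse of the retained-sample matrix, which must then be expanded and bounded. We compare the error with the *actual* change instead. That relation involves only the full-sample inverse, whose norm already appears in the hypothesis.

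BGM derive their theorem from the general theory of reweighted estimating equations in Giordano et al. (2019). The shortest related arguments we know are those of Rubinstein and Hopkins (2024, Section 3) for OLS and Li et al. (2025, Propositions 1 and 2) for ridge regression; see also Koh et al. (2019, Proposition 2). The identity we start from is not new. Its ridge version appears as an intermediate line in Li et al. (2025), who go on to solve it. Taking norms in such an identity without solving it is a standard device in the perturbation theory of linear systems (Higham, 2002, Section 7.1). Our contribution is to show that this device alone yields all of BGM's theorem. No result from these works is used in the proof.

Section 2 defines the estimator and computes its linear approximation. Section 3 states and proves the theorem, interprets the proof, compares it with earlier arguments, and gives two examples that mark its limits. Section 4 concludes.

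## 2 The linear approximation

In this section we recall the setting of BGM's Section 3.2.2. The data are responses $y_n\in\mathbb R$, regressors $x_n\in\mathbb R^D$, and instruments $z_n\in\mathbb R^D$, for $n=1,\dots,N$. OLS is the case $z_n=x_n$. Throughout, the matrix

$$H:=\frac1N\sum_{n=1}^N z_nx_n^T$$

is assumed invertible, as it must be for BGM's constants to be defined. It need not be symmetric.

**Definition 1.** For weights $\vec w\in\mathbb R^N$, let $\hat\beta(\vec w)$ be the root in $\beta$, when there is exactly one, of

$$G(\beta,\vec w):=\frac1N\sum_{n=1}^N w_nz_n\,(y_n-x_n^T\beta). \tag{2.1}$$

With $\vec 1=(1,\dots,1)$, set $\hat\beta:=\hat\beta(\vec 1)$, $\hat\epsilon_n:=y_n-x_n^T\hat\beta$, and

$$\hat\beta^{\mathrm{lin}}(\vec w):=\hat\beta+\sum_{n=1}^N(w_n-1)\left.\frac{\partial\hat\beta(\vec w)}{\partial w_n}\right|_{\vec 1}.$$

The derivatives exist because, by Cramer's rule, $\hat\beta(\vec w)$ is a rational function of $\vec w$ with no pole at $\vec 1$. Differentiating $G(\hat\beta(\vec w),\vec w)=0$ in $w_n$ at $\vec 1$ gives $H\,\partial\hat\beta/\partial w_n=z_n\hat\epsilon_n/N$.

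From now on we fix $\vec w\in\{0,1\}^N$ and write $\mathcal N:=\{n:w_n=0\}$ for the dropped set. Then

$$\hat\beta^{\mathrm{lin}}(\vec w)-\hat\beta=-\frac1N H^{-1}\sum_{n\in\mathcal N}z_n\hat\epsilon_n. \tag{2.2}$$

## 3 Theory and interpretation

In this section we first prove the bounds and then discuss why the proof is short.

### 3.1 Finite-sample error bounds

For a vector, $\|\cdot\|_2$ is the Euclidean norm, and $\|\cdot\|_{op}$ is the matrix norm it induces. For a matrix $M$, $\|M\|_2$ may be read as either the Frobenius norm or the operator norm, since we use only $\|M\|_{op}\le\|M\|_2$. The following constants are those of BGM's Definitions 6 and 7.

**Definition 2.** Let

$$\alpha:=\frac{|\mathcal N|}{N},\qquad C_{op}:=\|H^{-1}\|_{op},\qquad \Delta_{lin}:=\|\hat\beta^{\mathrm{lin}}(\vec w)-\hat\beta\|_2,$$

$$\xi_1:=\Big\|\frac1{|\mathcal N|}\sum_{n\in\mathcal N}z_nx_n^T\Big\|_2,\qquad \xi_2:=\Big\|\frac1{|\mathcal N|}\sum_{n\in\mathcal N}z_n\hat\epsilon_n\Big\|_2,$$

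with $\xi_1=\xi_2=0$ if $\mathcal N$ is empty, and let

$$\hat C_{op}:=\frac32C_{op},\qquad \mathcal B:=\frac{\Delta_{lin}+2\alpha^2\hat C_{op}^2\xi_1\xi_2}{1-2\alpha^2\hat C_{op}^2\xi_1^2}.$$

**Assumption 1.** The quantity $\rho:=\alpha C_{op}\xi_1$ is at most $1/3$.

**Theorem 1** (BGM, Theorem 1). *Under Assumption 1, Eq. 2.1 has a unique root $\hat\beta(\vec w)$, and*

$$\|\hat\beta(\vec w)-\hat\beta^{\mathrm{lin}}(\vec w)\|_2\le\alpha^2\hat C_{op}^2\,\xi_1(\xi_2+\mathcal B\xi_1), \tag{3.1}$$

$$\|\hat\beta(\vec w)-\hat\beta\|_2\le\alpha C_{op}(\xi_2+\mathcal B\xi_1). \tag{3.2}$$

**Proof.** Put $A:=\frac1NH^{-1}\sum_{n\in\mathcal N}z_nx_n^T$ and $\eta:=\alpha C_{op}\xi_2$. Then $\|A\|_{op}\le\rho$, and $\Delta_{lin}\le\eta$ by Eq. 2.2.

In Eq. 2.1, substitute $y_n-x_n^T\beta=\hat\epsilon_n-x_n^T(\beta-\hat\beta)$, and write the sum as the full sum minus the sum over $\mathcal N$. Since $\sum_{n=1}^Nz_n\hat\epsilon_n=0$,

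$$G(\beta,\vec w)=-H(\beta-\hat\beta)-\frac1N\sum_{n\in\mathcal N}z_n\hat\epsilon_n+HA(\beta-\hat\beta).$$

By Eq. 2.2, the equation $G(\beta,\vec w)=0$ is therefore equivalent to

$$\beta-\hat\beta^{\mathrm{lin}}(\vec w)=A(\beta-\hat\beta). \tag{3.3}$$

This square linear system has exactly one solution, because $v=Av$ forces $v=0$ when $\rho<1$. Let $\delta:=\|\hat\beta(\vec w)-\hat\beta\|_2$. Taking norms in Eq. 3.3 and then using the triangle inequality gives

$$\|\hat\beta(\vec w)-\hat\beta^{\mathrm{lin}}(\vec w)\|_2\le\rho\delta\qquad\text{and}\qquad\delta\le\Delta_{lin}+\rho\delta. \tag{3.4}$$

In particular $\delta\le\eta+\delta/3$, so $\delta\le\frac32\eta$. Hence

$$\delta\le\Delta_{lin}+\tfrac32\rho\eta\le\frac{\Delta_{lin}+\frac92\rho\eta}{1-\frac92\rho^2}=\mathcal B, \tag{3.5}$$

as the denominator lies in $[\frac12,1]$. Substituting $\delta\le\mathcal B$ on the right of the second inequality in Eq. 3.4 gives $\delta\le\eta+\rho\mathcal B$, which is Eq. 3.2. The first inequality in Eq. 3.4 now bounds the error by $\rho(\eta+\rho\mathcal B)$, which is $4/9$ of the right side of Eq. 3.1. $\square$

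BGM's Lemma 1 displays $\mathcal B$ with $C_{op}$ in place of $\hat C_{op}$. The proof covers that version too, with each $\frac92$ in Eq. 3.5 replaced by $2$.

Up to Eq. 3.4 we used only $\rho<1$. Stopping there gives bounds that do not involve $\mathcal B$.

**Corollary 1.** *Replace Assumption 1 by $\rho<1$. Then Eq. 2.1 has a unique root, and*

$$\|\hat\beta(\vec w)-\hat\beta^{\mathrm{lin}}(\vec w)\|_2\le\rho\,\|\hat\beta(\vec w)-\hat\beta\|_2,\qquad \frac{\Delta_{lin}}{1+\rho}\le\|\hat\beta(\vec w)-\hat\beta\|_2\le\frac{\Delta_{lin}}{1-\rho}.$$

**Proof.** The first claim is in Eq. 3.4. By the triangle inequality it implies $|\delta-\Delta_{lin}|\le\rho\delta$, which rearranges to the second. $\square$

Suppose that $\alpha\to0$ along a sequence of problems in which $C_{op}$, $\xi_1$, and $\xi_2$ stay bounded. Then $\rho$ and $\Delta_{lin}$ are $O(\alpha)$, so the actual change is $O(\alpha)$ and the error is $O(\alpha^2)$. This recovers BGM's Corollary 1.

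### 3.2 What determines the error?

Eq. 3.3 can be read in terms of missing data. Instead of dropping the observations in $\mathcal N$, replace their responses by the predictions $x_n^T\beta$ and fit the regression on all $N$ rows. The resulting estimate is

$$T(\beta):=\frac1NH^{-1}\Big(\sum_{n\notin\mathcal N}z_ny_n+\sum_{n\in\mathcal N}z_nx_n^T\beta\Big)=\hat\beta^{\mathrm{lin}}(\vec w)+A(\beta-\hat\beta).$$

Filling in the original fitted values gives the linear approximation, $T(\hat\beta)=\hat\beta^{\mathrm{lin}}(\vec w)$. Filling in the refitted values gives the exact answer, $T(\hat\beta(\vec w))=\hat\beta(\vec w)$. The two estimates thus come from the same design and differ only through the imputed responses. Assumption 1 ensures that $T$ shrinks distances by a factor of at least three.

For least squares, the fixed-point property is the missing-plot principle of Yates (1933), and iterating $T$ is the procedure of Healy and Westmacott (1956). The linear approximation is the first step of that procedure started at $\hat\beta$.

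### 3.3 Relationship to earlier proofs

BGM's Appendix D verifies five assumptions and one further condition of Giordano et al. (2019) on a ball of radius $\mathcal B$. The constants depend on the radius, so the radius must be chosen self-consistently. The theorem then follows from two corollaries and a lemma of that paper. These rest on a uniform bound for the inverse Jacobian between $\vec 1$ and $\vec w$, a bound on the second derivative of the estimator there, and a Taylor remainder. Our proof needs none of this, and $\mathcal B$ enters only as a number that exceeds $\delta$.

The arguments of Rubinstein and Hopkins (2024) and Li et al. (2025) are much shorter. In our notation they have four steps:

1. Subtract the two sets of normal equations.
2. Solve for the exact change, $(I-A)^{-1}(\hat\beta^{\mathrm{lin}}(\vec w)-\hat\beta)$.
3. Expand $(I-A)^{-1}$, by the resolvent identity in the former paper and a Neumann series in the latter.
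4. Bound the remainder, through the eigenvalues of the inverse or by summing the series.

Both are written for symmetric matrices, and neither is stated in the form of Theorem 1. They could be adapted to IV, after which a comparison with $\mathcal B$ like Eq. 3.5 would still be needed. Our proof keeps step 1 and replaces steps 2–4 with Eq. 3.4. This saving is smaller than the saving over BGM's proof, but it removes the inverse that those three steps exist to handle.

### 3.4 Cases that call for care

The first example shows that the condition $\rho<1$ in Corollary 1 cannot be weakened to $\rho\le1$, and that its constants cannot be improved for IV.

**Example 1** (Equality and breakdown). Take $D=1$, $N=2$, $z=(1,1)$, $x=(a,1-a)$, and $y=(0,1)$, and drop the first observation. Then $\rho=\Delta_{lin}=|a|$ and, for $a\ne1$,

$$\hat\beta=1,\qquad\hat\beta^{\mathrm{lin}}(\vec w)=1+a,\qquad\hat\beta(\vec w)=\frac1{1-a}.$$

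The error is exactly $\rho$ times the actual change in absolute value. The size of the change is $\Delta_{lin}/(1-\rho)$ for $0<a<1$ and $\Delta_{lin}/(1+\rho)$ for $-1<a<0$. At $a=1$, Eq. 2.1 has no root.

The second example concerns the meaning of $C_{op}$. BGM describe the operator norm in passing as the largest eigenvalue. The two agree for OLS. For IV the induced norm, which is the one used by Giordano et al. (2019), is required for the theorem to be true.

**Example 2** (Eigenvalues do not suffice). Take $D=2$, $N=3$, regressors $(1,0),(0,1),(0,0)$, instruments $(1,0),(1,1),(0,1)$, and responses $0,0,1$. Dropping the third observation moves the estimate from $(-1,1)$ to $(0,0)$, a distance of $\sqrt2$. Here $\alpha=1/3$, $\xi_1=0$, $\xi_2=1$, and both eigenvalues of $H^{-1}$ equal $3$. Using $3$ for $C_{op}$ would make the right side of Eq. 3.2 equal to $1$.

## 4 Conclusion

For OLS and just-identified IV with a nonsingular full-sample matrix, the estimating equation itself expresses the approximation error as $A$ times the actual change. BGM's assumption makes the norm of $A$ at most $1/3$, and their two bounds follow by the triangle inequality. The argument relies on the estimating equation being affine in the parameter. For nonlinear estimators, which lie outside Theorem 1, a curvature term enters Eq. 3.3 and must be controlled separately.

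## References

Broderick, T., Giordano, R., and Meager, R. (2020). An automatic finite-sample robustness metric: Can dropping a little data change conclusions? Manuscript of August 14, 2020. All numbering cited here refers to this version; later versions appear as arXiv:2011.14999.

Giordano, R., Jordan, M. I., and Broderick, T. (2019). A higher-order Swiss army infinitesimal jackknife. arXiv:1907.12116.

Healy, M. and Westmacott, M. (1956). Missing values in experiments analysed on automatic computers. *Applied Statistics*, 5:203–206.

Higham, N. J. (2002). *Accuracy and Stability of Numerical Algorithms*. SIAM, second edition.

Koh, P. W., Ang, K.-S., Teo, H. H. K., and Liang, P. (2019). On the accuracy of influence functions for measuring group effects. In *Advances in Neural Information Processing Systems 32*. arXiv:1905.13289.

Li, J., Li, S., Bakshi, S., Xu, J., and Chen, D. (2025). Influence functions for data attribution in linear system identification and LQR control. arXiv:2506.11293.

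Rubinstein, I. and Hopkins, S. B. (2024). Robustness auditing for linear regression: To singularity and beyond. arXiv:2410.07916.

Yates, F. (1933). The analysis of replicated experiments when the field results are incomplete. *Empire Journal of Experimental Agriculture*, 1:129–142.
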